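\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\st}{st}

\begin{document}
\title{The Cost of Discarding Gradient Scales: Lower Bounds and a Bits--Iterations Trade-off for Distributed Adam-Type Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Efficient-Adam and related distributed methods transmit normalized updates and leave the gradient scales on the workers. Their known guarantees are polynomial either in the dimension $d$ or in the inverse of Adam's stability constant. We show that the dependence on $d$ is caused by the messages themselves. We consider every protocol that is invariant under coordinate-wise rescaling of the gradients, except for $B$ bits of arbitrary side information. It may use any randomness, memory, quantizer and interaction between coordinates. With $N$ workers and noise variance $\sigma^2$, such a protocol needs $\Omega(d\sigma^2/((B+1)N\varepsilon))$ iterations to find an $\varepsilon$-stationary point of a function on which SGD needs $O(1+\sigma^2/(N\varepsilon))$. We also give a matching protocol. For $B=0$ in high dimension the bounds agree up to a constant, and at a fixed accuracy they agree up to logarithms for all $B$ up to a constant multiple of $d$. The obstruction does not require noise: with exact gradients and exact function values, $\Omega((d/\log d)^{1/3})$ queries are needed where gradient descent needs $O(1)$.
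\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onsider} a server and $N$ workers that seek a stationary point of
\begin{equation}\label{problem}
\min_{x\in\R^d}F(x),
\end{equation}
where $F$ is smooth and possibly nonconvex, and each worker draws one unbiased stochastic gradient per iteration. Minibatch SGD solves this problem in a number of iterations that does not depend on $d$ \cite{gl}. In practice Adam \cite{adam} is often preferred. It divides each coordinate of the momentum $m$ by the root of a second-moment estimate $v$, regularized by a small constant $\epsilon$.

Chen, Shen, Liu and Luo \cite{eadam} used this division to save communication. In their Efficient-Adam, each worker keeps $v$ to itself and sends a quantized version of $m/\sqrt v$. This ratio is bounded whatever the size of the gradients, so a fixed finite alphabet suffices. Their guarantee depends only logarithmically on $1/\epsilon$, and they point out that the polynomial dependence in earlier work favors an $\epsilon$ so large that Adam behaves like SGD. Their iteration bound, however, is $O(d^3/\varepsilon^2)$. For a large model, a power of $d$ in the number of iterations outweighs any saving in bits per coordinate.

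The design raises a question about information. Once the gradients have been normalized, the server no longer knows which coordinates are large. Can any use of such messages give a dimension-free rate? If not, how much must the server be told about the scales?

A bad example for Adam would not answer this. A general protocol can treat identical-looking coordinates differently, probe them at random, and infer relative scales from the symmetry of the Hessian. We defeat all such strategies with a game among $d$ players whose approximate equilibria are hard to find. The objective is essentially the total cost of a few hidden players, and SGD minimizes it quickly. After normalization all players look alike, so a protocol has to bring almost all of them to equilibrium. We have four main results.
\begin{itemize}
\item Every scale-free protocol with $B$ extra bits needs $\Omega(d\sigma^2/((B+1)N\varepsilon))$ iterations. Under the bounded-gradient assumption of \cite{eadam}, a factor $\sqrt{d/(B+1)}$ remains. As a consequence, Efficient-Adam has no guarantee that is polylogarithmic in both $d$ and $1/\epsilon$.
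\item With exact gradients and function values, every randomized scale-free protocol needs $\Omega((d/\log d)^{1/3})$ query points. Larger batches therefore cannot remove the dimension.
\item A scale-free protocol with updates in a fixed finite alphabet attains the first lower bound for $B=0$ in high dimension, with linear speedup and no logarithmic loss.
\item Adding sparse steps to this protocol attains the whole trade-off in $B$ at a fixed accuracy, up to a factor $\log^2d$.
\end{itemize}

\section{Related Work}

\begin{table}[ht]
\centering
\caption{Iterations needed for $\|\nabla F\|^2\le\varepsilon$, with smoothness, initial gap and noise level fixed and $N\le1/\varepsilon$. Our rows take $B=0$ and $d$ large.}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Result & applies to & oracle & bound\\ \hline
\cite{gl} & minibatch SGD & bounded variance & $O(1/(N\varepsilon^2))$\\ \hline
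\cite{arj} & all methods & bounded variance & $\Omega(1/(N\varepsilon^2))$\\ \hline
\cite{eadam} & Efficient-Adam & bounded gradient & $\tilde O(d^3/\varepsilon^2)$\\ \hline
\cite{jiang} & AdaGrad, $N=1$ & bounded coordinate variances & $\tilde O(d^2/\varepsilon^2)$\\ \hline
Theorem \ref{noisy}(i) & all scale-free protocols & bounded variance & $\Omega(d/(N\varepsilon))$\\ \hline
Theorem \ref{noisy}(ii) & all scale-free protocols & bounded gradient & $\Omega(\sqrt{d/\varepsilon}/N)$\\ \hline
Theorem \ref{exact} & scale-free, one point per iteration & exact & $\Omega((d/\log d)^{1/3})$\\ \hline
Theorem \ref{upper} & Algorithm \ref{alg} & bounded variance & $O((d/\varepsilon+\sqrt d/\varepsilon^2)/N)$\\ \hline
\end{tabular}
\label{table}
\end{table}

Euclidean convergence bounds for Adam-type methods fall into two groups. Some depend polynomially on $1/\epsilon$ \cite{qadam,wang,li}. Others depend on it logarithmically and pay a power of $d$ \cite{eadam,def}. Invariance under coordinate-wise rescaling, which is the case $\epsilon=0$, was studied in online learning by Orabona and P\'al \cite{op}. Zhuang et al.\ \cite{zhuang} proposed it as a reason for the success of AdamW.

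The closest lower bounds concern specific update rules: AdaGrad and its variants \cite{jiang,craw}, signSGD \cite{tao}, and Adam with a shared $\epsilon$ \cite{kim}. Dimension factors are also known when stationarity is measured in the $\ell_1$ or nuclear norm \cite{jiang,zl}. In those bounds the norm makes the problem harder for SGD too, whereas our instances are easy for SGD. Lower bounds for compressed communication \cite{huang,tyurin} use a particular or worst-case compressor. We allow unlimited normalized communication and count only the remaining bits. Table \ref{table} compares the rates.

Our proofs borrow several ideas. The hard fixed-point map adapts the hidden path of Hirsch, Papadimitriou and Vavasis \cite{hpv} and its Euclidean form due to Rubinstein \cite{rub}. Hardness for games with weak interactions is studied in \cite{gk}. Revealing one random direction per query follows \cite{carmon}, and hiding part of the mean in rare large samples is used in \cite{arj,ch}. The algorithm combines scale-free \cite{op} and optimistic \cite{rs} online learning, hypergradient feedback \cite{baydin}, and the random intermediate point of \cite{cmo}. To our knowledge, the reduction from fixed points to scale-free minimization is new, as is the treatment of exact oracles.

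\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants, which may change from line to line. Numbered constants are fixed.

\begin{assumption}\label{ass}
The gradient of $F$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$. An oracle call at $x$ returns $g=g(x,\xi)$ for a fresh independent sample $\xi$, where $\E g=\nabla F(x)$ and $\E\|g-\nabla F(x)\|^2\le\sigma^2$.
\end{assumption}

\begin{definition}
A point $x$ is $\varepsilon$-stationary if $\|\nabla F(x)\|^2\le\varepsilon$. A protocol \emph{succeeds} if its output is $\varepsilon$-stationary. We put $K=L\Delta/\varepsilon$.
\end{definition}

By Markov's inequality, $\E\|\nabla F\|^2\le\varepsilon/2$ implies success with probability at least $1/2$. Our lower bounds therefore cover the criterion of \cite{eadam}. Protocols may know $L,\Delta,\sigma$ and $\varepsilon$.

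\begin{definition}\label{sf}
List the $n=NT$ oracle calls of a $T$-iteration protocol in order, with points $x_1,\dots,x_n$, replies $g_1,\dots,g_n$ and output $x_{n+1}$. The protocol is \emph{scale-free with $B$ scale bits} if
\[
x_{t+1}=\mathcal A_t(\omega,\bb;g_1,\dots,g_t),
\]
where $\omega$ is an independent random seed, $\bb\in\{0,1\}^B$, and the Borel maps $\mathcal A_t$ satisfy
\begin{equation}\label{inv}
\mathcal A_t(\omega,\bb;Dg_1,\dots,Dg_t)=\mathcal A_t(\omega,\bb;g_1,\dots,g_t)
\end{equation}
for every positive diagonal matrix $D$. The string $\bb$ may depend arbitrarily on the instance, the seed and all the samples.
\end{definition}

\begin{example}\label{ex}
A worker of Efficient-Adam starts from $m_0=0$ and $v_0=\epsilon$, and computes
\[
m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad v_t=(1-\theta/T)v_{t-1}+(\theta/T)g_t^2
\]
from its own gradients. The steps $(\alpha/\sqrt T)\,m_t/\sqrt{v_t}$ are quantized, averaged and quantized again, with error feedback on both sides. The output is a random iterate. With $\epsilon=0$ and $0/0=0$, the steps satisfy \eqref{inv}. So the method is scale-free with $B=0$, whatever the quantizers and hyperparameters. The same holds for signSGD and Lion, and for AdaGrad, RMSProp, AMSGrad and AdamW with $\epsilon=0$, with or without local steps and delays.
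\end{example}

\begin{example}
Gradient norms, indices of large gradient entries and synchronized second moments are charged to $B$ at their length in bits. Tuning over $2^B$ hyperparameter settings costs $B$ bits. Selecting the best query point in hindsight costs $\lceil\log_2n\rceil$ bits.
\end{example}

\begin{remark}
Definition \ref{sf} does not ask the protocol to act separately on the coordinates or to treat them alike. It limits neither memory nor the precision of normalized messages. It also rescales all workers by the same $D$, so normalization may come before or after averaging.
\end{remark}

\section{Complexity of Scale-Free Protocols}

\subsection{Lower Bounds}

In this subsection we assume $d\ge C$, $K\ge C$ and $0\le B\le cd$. All proofs are in the Appendix.

\begin{theorem}\label{noisy}
Let $C\le\sigma^2/\varepsilon\le e^{cd}$. In each of the following cases, every scale-free protocol with $B$ scale bits succeeds with probability at most $1/4$ on some instance that satisfies Assumption \ref{ass}.
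\begin{itemize}
\item[(i)] $T\le\dfrac cN\cdot\dfrac{d\sigma^2}{(B+1)\varepsilon}$. The instance also has $\E\|g\|^2\le\sigma^2$ and $\|g\|_\infty\le C\sigma^2/\sqrt\varepsilon$.
\item[(ii)] $T\le\dfrac cN\sqrt{\dfrac{d\sigma^2}{(B+1)\varepsilon}}$. The instance also has $\|g\|\le\sigma$ always.
\end{itemize}
\end{theorem}

SGD needs $O(K\sigma^2/(N\varepsilon))$ iterations when $N\le\sigma^2/\varepsilon$. By part (i), matching this rate requires $B+1=\Omega(d/K)$. At a fixed accuracy, that is a constant number of bits per parameter. The bounds also survive a polynomially small stability constant.

\begin{corollary}\label{eps}
Theorem \ref{noisy} with $B=0$ holds for Efficient-Adam with identity quantizers, any $\alpha>0$, $\beta\in[0,1)$ and $\theta\in(0,1)$, and any
\[
0\le\epsilon\le\frac{c\,(\theta\varepsilon)^{3/2}}{\alpha LNT^3d^3}.
\]
\end{corollary}

The identity is an admissible quantizer in \cite{eadam}. Hence, as long as $\alpha$ and $1/\theta$ are at most polynomial in $d$, the main theorem there cannot be made polylogarithmic in both $d$ and $1/\epsilon$.

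The oracle in Theorem \ref{noisy} uses rare samples, and we do not claim that its replies are gradients of smooth sample losses. The next theorem has neither limitation.

\begin{theorem}\label{exact}
Let $g(x,\xi)=\nabla F(x)$. Allow $\mathcal A_t$ to depend in any way on the exact values $F(x_1),\dots,F(x_t)$, which are held fixed in \eqref{inv}. If a scale-free protocol with $B$ scale bits makes $n\ge1$ queries and
\[
n^2(n\log d+B)\le cd,
\]
then it succeeds with probability at most $1/4$ on some instance that satisfies Assumption \ref{ass}.
\end{theorem}

When all workers evaluate the same iterate, as in Efficient-Adam, their exact replies coincide and we may take $n=T$. For $B=0$ this gives $T=\Omega((d/\log d)^{1/3})$ for every number of workers.

\subsection{A Matching Protocol}

Algorithm \ref{alg} has an integer parameter $1\le k\le d$, and $k=1$ uses no scale bits. Set
\[
\gamma=\frac{\sqrt\varepsilon}{1000},\quad \mu=\frac{\gamma}{\sqrt k},\quad
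P=\Big\lceil\frac dk+\sqrt{\frac dk}\,\frac{L\Delta}{\gamma^2}\Big\rceil,\quad
r=\frac{\mu\Delta}{P\gamma^2},\quad M=\lceil\sqrt d\rceil,\quad
P_0=\Big\lceil\frac{150L\Delta}{\gamma^2}\Big\rceil .
\]
The workers apply the broadcast steps and compute batch gradients. A \emph{batch gradient} is the average of $\max\{1,\lceil\sigma^2/(N\gamma^2)\rceil\}$ samples per worker, so its variance is at most $\gamma^2$. For each coordinate, the server learns how far the sign of the gradient can be trusted. It uses a ratio $m/\sqrt v$ with one accumulator $m$ for each binary exponent of the gradient.

For $k\ge2$ we need two more tools. Let $\mathcal N$ be the union, over all sets of $k$ coordinates, of a $1$-net of the unit sphere on those coordinates, with $|\mathcal N|\le(3ed/k)^k$. A \emph{robust gradient} is an estimate within distance $\gamma$ of $\nabla F(x)$, except with probability $1/(10(P+P_0))$. The geometric median of means reaches error $\gamma$ with failure probability $p$ from $O((1+\sigma^2/\gamma^2)\log(1/p))$ samples \cite{minsker}. A robust gradient therefore costs $O(\log(P+P_0))$ batches.

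\begin{algorithm}[ht]
\caption{Scale-free descent with optional sparse steps: the server}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x=0$, $v_j=0$ and $m_{j,l}=0$ for all coordinates $j$ and integers $l$.
\FOR{$t=1,\dots,P$}
\STATE If $k\ge2$: while a fresh robust gradient $\check g$ at $x$ has $\langle u,\check g\rangle\ge3\gamma$ for some $u\in\mathcal N$, take the \emph{sparse step} $x\leftarrow x-2\gamma u/L$. Abort if more than $P_0$ sparse steps are requested in total.
\STATE Put $X_t=x$ and obtain a batch gradient $\hat g_t$ at $X_t$.
\STATE For each $j$ with $\hat g_{t,j}\ne0$, let $l_j=\lfloor\log_2(|\hat g_{t,j}|/\rho_j)\rfloor$, where $\rho_j$ is the first nonzero term of $|\hat g_{1,j}|,|\hat g_{2,j}|,\dots$, and let
\[
a_{t,j}=\clip_{[0,1]}\Big(\frac{m_{j,l_j}+|\hat g_{t,j}|}{\sqrt{v_j}}\Big)\qquad(a_{t,j}=1\text{ if }v_j=0).
\]
\STATE Broadcast $q_{t,j}=\sign(\hat g_{t,j})\lceil Ma_{t,j}\rceil/M$, with $q_{t,j}=0$ if $\hat g_{t,j}=0$. Set $x\leftarrow X_t-rq_t$.
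\STATE Obtain a batch gradient $\tilde g_t$ at a uniformly random point of the segment $[X_t,x]$.
\STATE For each $j$, add $(\tilde g_{t,j}-\hat g_{t,j})^2$ to $v_j$. If $\hat g_{t,j}\ne0$, add $\sign(\hat g_{t,j})\tilde g_{t,j}$ to $m_{j,l_j}$.
\ENDFOR
\STATE Output one of $X_1,\dots,X_P$, chosen uniformly.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
Let Assumption \ref{ass} hold with $K\ge1$. Algorithm \ref{alg} succeeds with probability at least $1/2$. For $k=1$ it is scale-free with $B=0$, and
\[
T=O\Big(\big(1+\tfrac{\sigma^2}{N\varepsilon}\big)\big(d+\sqrt d\,K\big)\Big).
\]
For $k\ge2$ it is scale-free with $B=O\big(Kk\log(ed/k)+K\log K\big)$ scale bits, and
\[
T=O\Big(\big(1+\tfrac{\sigma^2}{N\varepsilon}\big)\big(d/k+\sqrt{d/k}\,K\big)\log(dK)\Big).
\]
\end{theorem}

\begin{corollary}\label{tight}
Assume the conditions of Theorem \ref{noisy} and $N\le\sigma^2/\varepsilon$. Let $T^*(B)$ be the least number of iterations in which a scale-free protocol with $B$ scale bits succeeds with probability at least $1/2$ on every instance. If $d\ge K^2$, then
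\[
T^*(0)=\Theta\Big(\frac{d\sigma^2}{N\varepsilon}\Big).
\]
For every $B\le cd$, with $C_K$ depending only on $K$,
\[
c\,\frac{d\sigma^2}{N\varepsilon}\le(B+1)\,T^*(B)\le C_K\log^2d\cdot\frac{d\sigma^2}{N\varepsilon}.
\]
\end{corollary}

\begin{remark}
Algorithm \ref{alg} normalizes after averaging, and we have not tried to shorten its uplink messages. Its purpose is to determine how much scale information must reach the model. For $N=1$, the worker can run it and send only the vectors $q_t$ and the sparse steps.
\end{remark}

\section{Conclusion}

Normalizing gradients before they are communicated removes information that no later processing can cheaply restore. Under bounded variance we determined the resulting complexity in high dimension, together with the rate at which scale bits reduce it. A polynomial dependence on $d$ remains for bounded gradients and for exact gradients. These are worst-case statements. They show that a dimension-free theory of Adam with negligible $\epsilon$ must assume more than Euclidean smoothness and a bound on the noise.

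Our bounds do not meet everywhere. We do not claim that the exponents $1/2$ and $1/3$ in Theorems \ref{noisy}(ii) and \ref{exact} are optimal, and our upper and lower bounds differ when $d\ll K^2$. We also have not shown that the optimal rate is attainable when each of many workers normalizes separately.

\appendices
\section{Proofs of the Lower Bounds}

We build a map whose approximate fixed points are hard to find, turn it into a family of objectives, and then prove the theorems.

\begin{notation}
Let $a_+=\max\{a,0\}$. Sequences are indexed by $i\ge0$ and have finite support. For $\ell\ge0$ put $\Gamma(\ell)_i=(1-|\ell-i|)_+$. The set $\mathcal C=\{\rho\Gamma(\ell):\rho,\ell\ge0\}$ consists of the nonnegative sequences supported on two consecutive indices. For $\lambda=\rho\Gamma(\ell)$, so that $\rho=\|\lambda\|_1$, define $H(\lambda)=\rho'\Gamma(\ell')$ by
\[
\rho'=\min\{4,\;2(\rho-1)_++4(1-\rho+\lambda_0)_+\},\qquad
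\ell'=\begin{cases}0,&\rho\le1,\\ \big(\ell+\clip_{[-1,1]}(\rho-3)\big)_+,&\rho>1.\end{cases}
\]
For any sequence $y$, put $\pi(y)_i=\big((y_i)_+-\max_{|i'-i|\ge2}(y_{i'})_+\big)_+$.
\end{notation}

\begin{lemma}\label{fan}
The map $\pi$ takes values in $\mathcal C$ and is the identity on $\mathcal C$. The map $H\circ\pi$ is $C_1$-Lipschitz from $\ell_\infty$ to $\ell_1$, and $\|H(\lambda)-\lambda\|_1\ge c_1$ on $\mathcal C$. If $y_i\le0$ for all $i\ge t$, then $H(\pi(y))$ is supported on $\{0,\dots,t\}$.
\end{lemma}
\begin{proof}
If $\pi(y)_i$ and $\pi(y)_{i'}$ were both positive with $|i-i'|\ge2$, we would have $y_i>y_{i'}>y_i$. So $\pi(y)\in\mathcal C$, and clearly $\pi$ fixes $\mathcal C$. Each entry of $\pi$ is $2$-Lipschitz, and $\pi(y)-\pi(y')$ has at most four nonzero entries. Hence $\pi$ is $8$-Lipschitz from $\ell_\infty$ to $\ell_1$.

The two formulas for $H$ agree at $\rho=1$: there $\rho'=4(1-\ell)_+$, and the second formula gives $\ell'=(\ell-1)_+$. On each quadrant $\{\ell\in[i,i+1]\}$, the function $\ell=i+\lambda_{i+1}/\rho$ is $1$-Lipschitz where $\rho\ge1$. So $H$ is Lipschitz on each quadrant, uniformly in $i$. For $\lambda,\lambda'\in\mathcal C$, the entrywise minimum lies in both of their quadrants, and its $\ell_1$ distances to them add up to $\|\lambda-\lambda'\|_1$. Thus $H$ is Lipschitz on $\mathcal C$.

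Next, $H$ has no fixed point. We have $H(0)\ne0$, and a nonzero fixed point needs $(\rho',\ell')=(\rho,\ell)$. If $\ell=0$, then $\rho'=4$, so $\rho=4$ and $\ell'=1$. If $\ell>0$, then $\ell'=\ell$ forces $\rho=3$, and then $\rho'=4$. Both cases are contradictory. The continuous function $\|H(\lambda)-\lambda\|_1$ is at least $1$ for $\rho\ge5$, and it is $1$-periodic in $\ell$ on $\ell\ge1$. Compactness of $\{\rho\le5,\ \ell\le2\}$ gives $c_1>0$. The last claim follows from $\ell'\le\ell+1$.
\end{proof}

\begin{notation}
Let $u_0,\dots,u_{n+1}$ be independent and uniform in $\{\pm1\}^d$, and let $\tau>0$ be a constant fixed below. Call these vectors \emph{incoherent} if $|\langle u_i,u_{i'}\rangle|\le\tau^2d/32$ for all $i\ne i'$. For $z\in[-4,4]^d$, let $y_i(z)=\langle u_i,z\rangle/d$ for $i\le n$, and $y_i(z)=0$ for $i>n$. Let $\Xi_0,\dots,\Xi_n$ be independent, with a fixed smooth density supported on $[2,3]$. Define
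\[
\Lambda(y)=\E\,H(\pi(y-\tau\Xi)),\qquad \psi(z)=\sum_{i=0}^{n+1}\Lambda_i(y(z))\,u_i .
\]
An index $i$ is \emph{active} if $y_i>\tau$. We write $\bar x$ for $x$ with its entries clipped to $[-4,4]$.
\end{notation}

The map $\Lambda$ is smooth and $\|\Lambda\|_1\le4$, so $\|\psi\|_\infty\le4$. It does not depend on $y_i$ while $y_i\le2\tau$. Setting the inactive entries of $y$ to zero therefore changes neither $\Lambda$ nor its derivatives. If all active indices are less than $t$, then $\Lambda$ and its derivatives are supported on $\{0,\dots,t\}$.

\begin{lemma}\label{hard}
There are constants $\tau,\kappa,c_2\in(0,1)$, with $1/\kappa$ an integer, such that the following hold for incoherent vectors and $z\in[-4,4]^d$.
\begin{itemize}
\item[(a)] At most $m_0=\lceil32/\tau^2\rceil$ indices are active. The first and second partial derivatives of each $\psi_j$ are bounded by $C/d$ and $C/d^2$, respectively.
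\item[(b)] If $\langle u_{n+1},z\rangle\le\tau d$ and $\|z-\bar x\|\le2\kappa\sqrt d$, then $|x_j-\psi_j(z)|\ge c_2$ for at least $c_2d$ coordinates $j$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Suppose $m$ indices are active. Pairing $z$ with the sum of their vectors gives $m\tau\le4(m+m^2\tau^2/32)^{1/2}$, so $m\le32/\tau^2$. The first and second partial derivatives of $\Lambda$ have $\ell_1$ norm at most $C_1$ and $C/\tau$, and they vanish in inactive directions. Since $|\partial y_i/\partial z_j|\le1/d$, the chain rule gives the claim.

(b) Write $y=y(z)$, $\lambda=H(\pi(y))$ and $\nu=\|z-\psi(z)\|/\sqrt d$. Lemma \ref{fan} gives $\|\Lambda(y)-\lambda\|_1\le3C_1\tau$. With incoherence, this yields
\[
|\langle u_i,z\rangle/d-\lambda_i|\le\nu+(3C_1+1)\tau\qquad(i\le n+1).
\]
For $i=n+1$ we use the hypothesis and $\lambda_{n+1}\ge0$. We obtain $\|y-\lambda\|_\infty\le\nu+(3C_1+2)\tau$. As $\pi(\lambda)=\lambda$,
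\[
c_1\le\|H(\pi(\lambda))-H(\pi(y))\|_1\le C_1\big(\nu+(3C_1+2)\tau\big).
\]
Fix $\tau$ so small that $\nu\ge c_0:=\min\{1,c_1/(2C_1)\}$, and fix $\kappa\le c_0/4$. Then $\|\bar x-\psi(z)\|\ge c_0\sqrt d/2$. The entries of this vector are at most $8$ in absolute value, so at least $c_0^2d/400$ of them are at least $c_0/4$ in absolute value. Finally, $|x_j-\psi_j|\ge|\bar x_j-\psi_j|$. Take $c_2=c_0^2/400$.
\end{proof}

\begin{notation}
Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For an offset $\vartheta\in[0,\kappa/2]$ and a width $0<\delta\le\kappa/2$, define the staircase
\[
\st_\vartheta(a)=-4+\kappa\sum_{l=0}^{8/\kappa-1}\chi\big((a+4-l\kappa-\vartheta)/\delta\big).
\]
It takes values in $[-4,4]$ and is within $\kappa$ of $\bar a$. Its \emph{ramps} are the open intervals on which some argument of $\chi$ lies in $(0,1)$. Off the ramps it is an integer multiple of $\kappa$ and has derivative zero. Let $R(x)=(R_j(x_j))_j$, where each $R_j$ is a staircase of width $\delta$ or the zero function. With $h(a)=\sqrt{1+a^2}-1$ and $\varphi=\psi\circ R$, put
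\[
F_w(x)=\sum_jw_jh(x_j-\varphi_j(x)),\quad V_j(x)=h'(x_j-\varphi_j(x)),\quad J(x)=\{j:|x_j-\varphi_j(x)|\ge c_2\}.
\]
\end{notation}

\begin{lemma}\label{smooth}
Let the vectors be incoherent, $0\le w_j\le3$ and $\sum_jw_j\le5s$. Then $F_w\ge0$, $F_w(0)\le20s$ and $\|\nabla^2F_w\|\le C(1+s/(d\delta^2))$.
\end{lemma}
\begin{proof}
The first two claims follow from $0\le h(a)\le|a|$. We have $|R_j'|\le C/\delta$ and $|R_j''|\le C/\delta^2$. By Lemma \ref{hard}(a), both $\|\nabla\varphi_j\|^2$ and $\|\nabla^2\varphi_j\|$ are at most $C/(d\delta^2)$. With $e_j$ the coordinate vectors,
\[
\nabla^2F_w=\sum_jw_j\big[h''\,(e_j-\nabla\varphi_j)(e_j-\nabla\varphi_j)^\top-h'\,\nabla^2\varphi_j\big].
\]
Since $|h'|\le1$ and $0\le h''\le1$, its norm is at most $6+\sum_jw_j(2\|\nabla\varphi_j\|^2+\|\nabla^2\varphi_j\|)$.
\end{proof}

An exact reply contains real numbers, so it cannot be treated as a short string of bits. The next lemma replaces that counting argument.

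\begin{lemma}\label{linear}
Let $S\subseteq\{1,\dots,d\}$, and let $v$ have independent uniform $[1,2]$ entries on $S$ and zeros elsewhere. A deterministic Borel procedure adaptively asks for the exact values of at most $Q$ linear functionals of a vector, and then accepts or rejects it. Then
\[
\Pr(v\text{ is accepted})\le\sum_{I\subseteq\{1,\dots,d\},\ |I|\le Q}\operatorname{vol}\{v'\in[-2d,2d]^I:\ v'\text{ is accepted}\}.
\]
Here $v'$ is padded with zeros, and the single point of $\R^\emptyset$ has volume $1$.
\end{lemma}
\begin{proof}
We use only inputs supported on $S$. Restrict the functionals to $\R^S$, and skip any that is a linear combination of earlier ones. A complete answer sequence $y$ then determines a matrix $A(y)$ with independent rows. The inputs that produce $y$ are the solutions of $A(y)v=y$. For $I\subseteq S$, let $Y_I$ be the set of accepted sequences of length $|I|$ for which the column submatrix $A_I(y)$ is invertible and $\|A_I(y)^{-1}y\|_\infty\le2d$.

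Suppose $v$ is accepted, and choose $I$ to maximize $|\det A_I|$. By Cramer's rule, the entries of $A_I^{-1}A$ lie in $[-1,1]$. So the answer sequence of $v$ lies in $Y_I$.

On any translate of $\R^I$ in $\R^S$, the inputs with answers in $Y_I$ have volume $\int_{Y_I}|\det A_I(y)|^{-1}dy$. This follows by induction on the number of functionals. The first one has a fixed linear part $a$ on $\R^I$, which is nonzero unless $Y_I$ is empty. Integrating over its level sets contributes $\|a\|^{-1}dy_1$, and the remaining functionals have absolute determinant $|\det A_I|/\|a\|$ on $a^\perp$.

The volume is therefore the same on every translate. Conditioning on the entries of $v$ outside $I$ shows that it bounds the probability of $Y_I$. On the translate through the origin, the inputs in question are accepted and lie in $[-2d,2d]^I$. Summing over $I$ completes the proof.
\end{proof}

Both theorems use the following setting.

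\emph{The hidden set.} Each coordinate belongs to $S$ independently with probability $s/d$. The instance is \emph{admissible} if $|S|\le2s$ and the vectors are incoherent. By the Chernoff and Hoeffding bounds, it is inadmissible with probability at most $e^{-s/3}+(n+2)^2e^{-cd}$. It suffices to bound by $1/4$ the probability that the instance is inadmissible or that the run with some fixed string $\bb$ succeeds. Averaging then gives one admissible instance as required.

\emph{Rescaling.} Admissible objectives will be $C_2$-smooth by Lemma \ref{smooth}. Put $c_3=c_2h'(c_2)^2/16$ and $\eta^2=\varepsilon/(c_3s)$. We use
\[
F(x)=\frac{C_2\eta^2}{L}\,F_w\Big(\frac{Lx}{C_2\eta}\Big)
\]
and multiply the oracle by $\eta$. Then $F$ is $L$-smooth, and $F(0)-\inf F\le C\varepsilon/L\le\Delta$. Rescaling preserves \eqref{inv}. We may therefore work with $F_w$, where success means $\|\nabla F_w\|^2\le c_3s$.

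\emph{Premature points.} Call $x_t$ \emph{premature} if $\langle u_i,R(x_t)\rangle>\tau d$ for some $i\ge t$. Suppose that each $R(x_t)$ is independent of $u_t,\dots,u_{n+1}$. Hoeffding's inequality then gives
\begin{equation}\label{prem}
\Pr(\text{one of }x_1,\dots,x_{n+1}\text{ is premature})\le(n+1)^2e^{-\tau^2d/32}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{noisy}]
Take $s=\lceil C_3(B+1)\rceil$ with $C_3$ large. The hypotheses allow $s/d$ to be any small constant. Let $w$ be the indicator of $S$, and let every $R_j$ be $\st_0$ with $\delta=\kappa/2$.

\emph{The oracle.} Let $W$ be diagonal, with entries $1$ on $S$ and $s/d$ elsewhere. On an admissible instance,
\begin{equation}\label{grad1}
\nabla F_w=\sum_{j\in S}V_je_j-\sum_{j\in S}V_j\nabla\varphi_j ,
\end{equation}
and the second sum has entries at most $Cs/d$ in absolute value. So $b=\nabla F_w-WV$ satisfies $\|b\|_\infty\le Cs/d$. For each call, draw independent $U_j$ uniform on $[-1,1]$ and $Z\sim\mathrm{Bernoulli}(p)$. Put $\zeta_j=1$ if $U_j\le V_j(x)$, and $\zeta_j=-1$ otherwise. The oracle returns
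\[
W\zeta+(Z/p)\,b(x).
\]
Its mean is $\nabla F_w(x)$, and $\|W\zeta\|^2\le3s$. After multiplication by $\eta$, the reply $g$ satisfies
\[
\E\|g\|^2\le C_4\varepsilon\Big(1+\frac s{dp}\Big),\quad
\|g\|\le C_4\sqrt\varepsilon\Big(1+\frac{\sqrt{s/d}}p\Big),\quad
\|g\|_\infty\le C_4\sqrt\varepsilon\Big(1+\frac s{dp}\Big).
\]
Choose $p=2C_4s\varepsilon/(d\sigma^2)$ in case (i), and $p=2C_4\sqrt{s\varepsilon/(d\sigma^2)}$ in case (ii). Then $p\le1$, the stated bounds on $g$ hold, and $np\le1/10$.

\emph{The ideal run.} Fix $\bb$. At call $t$, compute $\varphi$ with $y_i$ set to zero for all $i\ge t$, and give the protocol the resulting sign vector $\zeta$. This run does not depend on $S$, and $x_t$ does not depend on $u_t,\dots,u_{n+1}$. So \eqref{prem} applies. Let $J=J(x_{n+1})$. Since $J$ is independent of $S$, the Chernoff bound gives
\begin{equation}\label{miss}
\Pr\big(|J|\ge c_2d\ \text{ and }\ |J\cap S|\le c_2s/4\big)\le e^{-c_2s/16}.
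\end{equation}

Suppose that the instance is admissible, that $Z=0$ in every call, and that the events in \eqref{prem} and \eqref{miss} fail for every $\bb$. By induction on $t$, using \eqref{inv} with $D=W$, each true run equals its ideal run. Lemma \ref{hard}(b) gives $|J|\ge c_2d$, so $|J\cap S|>c_2s/4$. By \eqref{grad1},
\begin{equation}\label{margin}
\|\nabla F_w(x_{n+1})\|\ge2\sqrt{c_3s}-Cs/\sqrt d\ge\tfrac32\sqrt{c_3s}.
\end{equation}
Hence no run succeeds. The excluded events have total probability at most
\[
e^{-s/3}+(n+2)^2e^{-cd}+np+2^B\big((n+1)^2e^{-\tau^2d/32}+e^{-c_2s/16}\big).
\]
This is at most $1/5$ if we fix $C_3$ first and the constants of the theorem afterwards, because $B+\log n$ is then an arbitrarily small multiple of $d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{eps}]
Use the preceding instance, where now $s$ is constant. Couple the runs with stability constants $\epsilon$ and $0$ through the same samples and the same output index. While $Z=0$, all gradients have magnitude $\eta W_{jj}\ge\eta/d$ in coordinate $j$. Each worker's ratio at iteration $t$ is then
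\[
\frac{\tilde m}{\sqrt{\pi_t+(1-\pi_t)\epsilon/(\eta W_{jj})^2}},\qquad \pi_t=1-(1-\theta/T)^t\ge\theta/T,
\]
where $|\tilde m|\le1$ and $\tilde m$ depends only on the signs. Replacing $\epsilon$ by $0$ changes this ratio by at most $(T/\theta)^{3/2}\epsilon d^2/\eta^2$. So, as long as the signs agree, the iterates for $F_w$ differ in each entry by at most
\[
\iota=C\alpha LT^2d^2\epsilon/(\theta\varepsilon)^{3/2}\le c/(nd).
\]
Each $V_j$ is $C$-Lipschitz in $\ell_\infty$. A first disagreement therefore needs one of the $nd$ variables $U_j$ to lie within $C\iota$ of its threshold in the run with $\epsilon=0$. This has probability at most $1/20$. Otherwise the final gradients differ by at most $C_2\sqrt d\,\iota$, which the margin in \eqref{margin} absorbs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Take $\delta=c_2\kappa/(16(n+1))$ and $s=\lceil C_5(n\log d+B)\rceil$ with $C_5$ large. The hypothesis gives $s\le d\delta^2$. Draw independent offsets $\vartheta_j$ uniformly from $[0,\kappa/2]$. Let $R_j=\st_{\vartheta_j}$ for $j\notin S$, and $R_j=0$ for $j\in S$. Let $w=(s/d)\mathbf 1+v$, with $v$ as in Lemma \ref{linear}. On an admissible instance, Lemma \ref{smooth} gives constant smoothness, and
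\[
\|R(x)-\bar x\|\le\kappa\sqrt d+4\sqrt{2s}\le2\kappa\sqrt d .
\]

\emph{What a reply reveals.} Say that $x$ \emph{hits} $j$ if $j\notin S$ and $x_j$ lies on a ramp of $R_j$. By \eqref{inv}, we may give the protocol the numbers $\partial_jF_w/w_j$ in place of the gradient. If $j$ is not hit, this number is $V_j$. If $j$ is hit, then $w_j=s/d$, and the number is
\[
V_j-\frac{R_j'(x_j)}{s}\sum_{i\text{ active}}u_{i,j}\sum_{j'}w_{j'}V_{j'}\sum_{i'}\partial_i\Lambda_{i'}(y)\,u_{i',j'} .
\]
Suppose the instance is admissible and $x_t$ is not premature. Then $\varphi(x_t)$ can be computed from $u_0,\dots,u_t$ and the first two items below. The whole reply, including $F_w(x_t)$, can be computed once the third is added.
\begin{enumerate}
\item The coordinates hit by $x_t$, with their offsets.
\item A \emph{hint}: the active indices, which number at most $m_0$ and are less than $t$, and for each of them the integer $\kappa^{-1}\sum_{j\text{ not hit}}u_{i,j}R_j(x_{t,j})$. There are at most $d^C$ possible hints.
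\item At most $m_0+1$ linear functionals of $v$, whose coefficients are determined by the data above.
\end{enumerate}

\emph{Simulated runs.} Fix a string $\bb$, a sequence of $n+1$ hints, and a vector $v'\in\R^d$. Simulate the protocol using the true item 1, these hints, and $v'$ in place of $v$. Treat the output as one more point for items 1 and 2, and compute $J$ from the simulated $\varphi(x_{n+1})$. Call the simulation \emph{lucky} if some point is premature, or if $|J|\ge c_2d$ and $|J\cap S|\le c_2s/4$.

In the simulation, $R(x_t)$ is independent of $u_t,\dots,u_{n+1}$, so \eqref{prem} applies. Now condition on $\omega$ and the vectors $u_i$. The simulation is then a function of the history of item 1. Given this history, the pairs $(1_{j\in S},\vartheta_j)$ of the coordinates not yet hit are independent. Each pair is conditioned only on avoiding $\{0\}\times E_j$, where $E_j$ is a union of at most $n+1$ intervals of length $\delta$. The avoided set has prior probability at most $2(n+1)\delta/\kappa\le1/2$. Hence each such coordinate is hit by the next point with probability at most $4\delta/\kappa$, and it belongs to $S$ with probability at least $s/d$.

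The number of coordinates ever hit is therefore dominated by a binomial variable with mean $4(n+1)d\delta/\kappa=c_2d/4$. It exceeds $c_2d/2$ with probability at most $e^{-c_2d/12}$. If it does not, a set $J$ of size at least $c_2d$ contains at least $c_2d/2$ coordinates that were never hit. Given the history, at most $c_2s/4$ of them lie in $S$ with probability at most $e^{-c_2s/16}$. Since $s\le d$, we conclude that
\begin{equation}\label{lucky}
\Pr(\text{lucky})\le(n+3)^2e^{-c_4s}
\end{equation}
for every $\bb$, every hint sequence and every $v'$. The constant $c_4$ does not depend on $C_5$.

\emph{The true run.} Suppose that a true run succeeds on an admissible instance. Use its correct hints up to the first premature point, and take $v'=v$. The simulation reproduces the run up to that point. If there is a premature point, the simulation is lucky. If there is none, Lemma \ref{hard}(b) gives $|J|\ge c_2d$. Coordinates in $S$ are never hit and have $w_j\ge1$, so
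\[
c_3s\ge\|\nabla F_w(x_{n+1})\|^2\ge h'(c_2)^2\,|J\cap S| .
\]
The simulation is again lucky.

When everything except $v'$ is fixed, luck is decided by at most $Q=(m_0+1)n$ adaptive linear measurements of $v'$. Apply Lemma \ref{linear}, average over $\omega,u,S$ and $\vartheta$ by Fubini's theorem, and use \eqref{lucky}. Summing over strings and hints shows that the probability of success on an admissible instance is at most
\[
2^B\,d^{C(n+1)}\,\big(4d(d+1)\big)^Q\,(n+3)^2e^{-c_4s}.
\]
For large $C_5$, this quantity and the probability of inadmissibility are both at most $1/8$.
\end{proof}

\section{Proofs of the Upper Bounds}

\begin{notation}
Let $\phi(a)=\min\{a^2,\mu|a|\}$ and $\Phi(g)=\sum_j\phi(g_j)$.
\end{notation}

\begin{lemma}\label{regret}
On every run of Algorithm \ref{alg} that completes its $P$ rounds,
\[
\mu\sum_t\langle q_t,\tilde g_t\rangle\ge\frac14\sum_t\Phi(\hat g_t)-5\sum_t\|\tilde g_t-\hat g_t\|^2-2d\mu^2-\frac{P\mu^2}4 .
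\]
\end{lemma}
\begin{proof}
Fix a coordinate and drop its index. Put $e_t=|\tilde g_t-\hat g_t|$ and $y_t=\sign(\hat g_t)\tilde g_t$, so that $\big|y_t-|\hat g_t|\big|\le e_t$. Let $b_t=(\sum_{t'\le t}e_{t'}^2)^{1/2}$, $E=b_P^2$ and $Y=\sum_t\phi(\hat g_t)$.

Define $\Psi_b(m)=\max_{a\in[0,1]}(am-ba^2/2)$. This function is nonincreasing in $b$. As a function of $m$ it has slopes in $[0,1]$, and it is $1/b$-smooth when $b>0$. If $m$ is the accumulator used in round $t$, then $a_t$ attains the maximum in $\Psi_{b_{t-1}}(m+|\hat g_t|)$. This also holds when $b_{t-1}=0$, since then $m\ge0$. Consequently,
\[
\Psi_{b_t}(m+y_t)-\Psi_{b_{t-1}}(m)\le a_ty_t+\min\Big\{e_t,\frac{e_t^2}{2b_{t-1}}\Big\}\le a_ty_t+2(b_t-b_{t-1}).
\]
The last step uses $b_t-b_{t-1}\ge e_t^2/(2b_{t-1}+e_t)$ for $e_t>0$, and the minimum is read as $0$ for $e_t=0$. The potentials of the other accumulators do not increase. Let $l(t)$ be the exponent used in round $t$, and omit rounds with $\hat g_t=0$. For any numbers $a^*_l\in[0,1]$, summing gives
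\begin{equation}\label{ftrl}
\sum_ta_ty_t\ge\sum_ta^*_{l(t)}y_t-\sqrt E\Big(2+\frac12\sum_{l\text{ used}}(a^*_l)^2\Big).
\end{equation}

Take $a_l^*=\min\{1,2^{l+1}\rho/\mu\}$. Then $\mu a^*_{l(t)}|\hat g_t|\ge\phi(\hat g_t)$ and $(\mu a^*_{l(t)})^2\le4\phi(\hat g_t)$. It follows that $\mu a^*_{l(t)}y_t\ge\phi(\hat g_t)/2-2e_t^2$. Let $\nu$ be the number of used exponents with $2^l\rho\ge\mu$. A geometric series gives $\sum_{l\text{ used}}(a_l^*)^2\le7/3+\nu$. Also $Y\ge\mu^2(2^\nu-1)\ge\mu^2\nu^2/2$. By \eqref{ftrl},
\[
\mu\sum_ta_ty_t\ge\frac Y2-2E-\frac{19}6\mu\sqrt E-\sqrt{\frac{YE}2}\ge\frac Y4-4E-2\mu^2 .
\]
Rounding raises $a_t$ by at most $1/\sqrt d$, and $y_t\ge-e_t$. So rounding lowers the left side by at most $\mu\sum_te_t/\sqrt d\le E+P\mu^2/(4d)$. Summing over the coordinates proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The exponents $l_j$ and the ratios $a_{t,j}$ are unchanged when a coordinate is rescaled. The algorithm is therefore scale-free once $\bb$ lists the sparse steps, their rounds and any abort. This takes $O(P_0\log(P|\mathcal N|))$ bits, and none if $k=1$. There are $2P$ batch gradients and, if $k\ge2$, at most $P+P_0=O(P)$ robust gradients. This gives the stated values of $B$ and $T$.

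Consider first an idealized run that never aborts, in which each robust gradient with error above $\gamma$ is replaced by the true gradient. Each sparse step has $\langle u,\nabla F\rangle\ge2\gamma$, so it lowers $F$ by at least $2\gamma^2/L$. Let $Z$ be the number of sparse steps. Because $\tilde g_t$ is taken at a uniform point of the segment,
\[
r\,\E\langle q_t,\tilde g_t\rangle=\E[F(X_t)-F(X_t-rq_t)] .
\]
Summing gives $r\,\E\sum_t\langle q_t,\tilde g_t\rangle+(2\gamma^2/L)\,\E Z\le\Delta$.

The choice of $P$ gives $Lr\sqrt d\le\gamma$ and $d\mu^2\le P\gamma^2$. The noise in $\tilde g_t$ is conditionally centered, so $\E\|\tilde g_t-\hat g_t\|^2\le\gamma^2+(2\gamma)^2$. Multiply the previous inequality by $\mu/r=P\gamma^2/\Delta$ and apply Lemma \ref{regret}:
\[
\frac14\,\E\sum_t\Phi(\hat g_t)+\frac{2P\gamma^4}{L\Delta}\,\E Z\le29P\gamma^2 .
\]
Hence $\E Z\le15L\Delta/\gamma^2$. Since $\sqrt\phi$ is $1$-Lipschitz, $\Phi(g)\le2\Phi(\hat g)+2\|g-\hat g\|^2$. So the gradient $g$ at the output has $\E\Phi(g)\le234\gamma^2$, and $\Phi(g)\le936\gamma^2$ with probability at least $3/4$. Assume that this event holds.

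If $k=1$, then $\Phi(g)\ge\min\{\|g\|^2,\gamma\|g\|\}$, and so $\|g\|\le936\gamma\le\sqrt\varepsilon$.

If $k\ge2$, the loop in line 3 has stopped at the output point. Any $k$ entries of $\check g$ then have norm at most $6\gamma$, and any $k$ entries of $g$ have norm at most $7\gamma$. Outside its $k$ largest entries, $g$ satisfies $|g_j|\le7\mu$, and thus $g_j^2\le7\phi(g_j)$. Therefore $\|g\|^2\le49\gamma^2+7\Phi(g)\le\varepsilon$.

The real and idealized runs differ only if $Z>P_0$ or one of the first $P+P_0$ robust gradients is inaccurate. Each of these events has probability at most $1/10$. The success probability is at least $3/4-1/5>1/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{tight}]
The lower bounds are Theorem \ref{noisy}(i). If $d\ge K^2$, then $\sqrt d\,K\le d$, and Theorem \ref{upper} with $k=1$ gives the first claim. For the second, note that Algorithm \ref{alg} uses at most $C_K'k\log d$ scale bits. Take $k=\max\{1,\lfloor B/(C_K'\log d)\rfloor\}$ and use $\sqrt{d/k}\le d/k$.
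\end{proof}

\end{document}
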